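# When does rescaling ratings beat averaging them? Chernoff–Savage and Hodges–Lehmann theorems for Wasserstein barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raban's rating estimator transports each user's ratings to the Wasserstein barycenter of the personal rating distributions and then averages them. We compare it with the plain average in a model where the average is unbiased and each user has their own noise distribution and their own nonlinear scale. Both methods are judged by the Shannon information that their rankings carry about true quality, as the number of raters grows. If the distribution of quality is self-decomposable (for instance normal, logistic, Gumbel or gamma), we prove that the rating estimator is strictly more informative for every population of users, unless the two rankings coincide. We then find the exact condition on the quality distribution under which the rating estimator never loses. Among sub-Gaussian distributions, only the Gaussians satisfy it. For arbitrary quality distributions the loss is at most one bit, or a factor of 4 in the number of raters, and this constant is sharp. The advantage persists with a bounded number of ratings per user, and it extends to vector-valued ratings.

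**2020 Mathematics Subject Classification.** 62G20 (Primary); 49Q22, 62B10, 60E07, 62F07 (Secondary).

## 1 Introduction

Different people use a rating scale differently. Raban [Rab24] proposed to correct for this by moving everyone's ratings to a common scale, the Wasserstein barycenter, before averaging. He showed that the resulting estimator is consistent for a consensus quality score, and that the plain average is not.

This leaves open which method one should use. The consensus score is the population version of the new estimator, and someone who regards quality as the mean rating would reach the opposite verdict. A more demanding test is to generate ratings from a true quality, in a way that makes the average unbiased, and to ask which method ranks the items better.

**Example 1.** Let quality be standard normal. Half of the users report quality plus normal noise of variance 3, and the other half report quality plus normal noise of variance 35. Their rating distributions have standard deviations 2 and 6, so the barycenter has standard deviation 4. Rescaling multiplies the two kinds of ratings by $2$ and $2/3$. The signal grows by a factor of $4/3$, while the noise variance per rating falls from $19$ to $124/9$. The average needs about $2.45$ times as many raters to rank the items equally well.

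Here the barycenter happens to downweight noisy users. In general the rescaling maps are nonlinear, and they are computed from marginal distributions, which do not separate signal from noise. We determine when they nevertheless help.

**Our contributions.** Let $\Delta_n$ be the information about quality in the ranking given by the rating estimator with $n$ raters, minus that in the ranking given by the average.

Our first result is a dominance theorem. If the quality distribution is self-decomposable, then $\liminf\Delta_n>0$ for every population of users, except when the personal rating distributions are translates of one another. In that case the two rankings are identical. The noise need not be symmetric, unimodal or smooth.

Our second result describes the limits of this phenomenon. We give a necessary and sufficient condition on the quality distribution for $\liminf\Delta_n\ge0$ to hold for all populations, and we show that it singles out the Gaussians among sub-Gaussian distributions. Without the condition, $\liminf\Delta_n\ge-\log2$, and the constant cannot be improved. The gain, in contrast, is unbounded.

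Our third result extends dominance to users who rate only $k$ items, with no relation between $k$ and $n$, and to ratings on several criteria.

**Related work.** The first step of the rating estimator is quantile normalization [BIÅS03], a standard tool in genomics, followed by averaging. The theory we know of for this procedure concerns consistency and rates of convergence [GLM13, Rab24], as does the related work on registration [PZ16] and on barycenter estimation [BGKL18, PSWG26, BHP26]. The closest precursor of our question is [Rab24, Section 8.3], which compares variances informally for affine scales and a common noise distribution. Wang and Shah [WS19] study a different comparison under miscalibration, between ratings and rankings.

Our results are modeled on two classical theorems. The Wilcoxon test has Pitman efficiency at least $108/125$ relative to the $t$-test [HL56], and the normal scores test has efficiency at least 1 [CS58]. See [DBS21] for versions based on optimal transport. Those theorems concern a fixed reference distribution, one noise distribution and a vanishing signal. Here the reference distribution comes from the users, each user has their own noise, and the signal has arbitrary strength.

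Several ingredients are borrowed. Concavity of entropy along barycenters is due to McCann [McC97] and Agueh and Carlier [AC11]. The relation between mutual information and average log precision appears in [CB90, BN98]. We use a conditional form of the entropic central limit theorem [Bar86, MYYZ24], which we derive from an inequality of Rioul [Rio11]. Monotonicity of Wasserstein distances under Gaussian smoothing is familiar [GG20]. Our main observation is that the change of this distance under dilation of the *quality* distribution determines how much noise the barycenter removes.

**The estimators.** Suppose user $i$ has rating distribution $\mu_i$, with CDF $F_i$, and gives an item the rating $r_i$. The empirical barycenter $\hat\mu$ has quantile function $\hat Q:=\frac1n\sum_iF_i^{-1}$. Following [Rab24], the average, the primitive rating and the rating estimator are
$$A:=\frac1n\sum_{i=1}^nr_i,\qquad R_0:=\frac1n\sum_{i=1}^n\hat Q\circ F_i(r_i),\qquad R:=\hat Q\circ F_\nu(R_0),$$
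where $\nu$ is the distribution of $R_0$ over all items.

**Outline.** Section 2 gives the model, and Section 3 collects facts about entropy. Section 4 proves the dominance theorem. Section 5 contains the characterization and the sharp worst case. Sections 6 and 7 treat incomplete data and vector-valued ratings. The longer proofs are in the appendix.

## 2 A framework for comparing aggregate ratings

### 2.1 Setup of the problem

We write $h$ for differential entropy in natural units, with $h=-\infty$ when there is no density. An item is drawn from a large catalog, and its quality $X$ has distribution $\rho$ on $\mathbb R$. A *quality distribution* is always assumed to have finite variance and finite entropy.

User $i$ is a pair $\omega_i=(\eta_i,\phi_i)$. Here $\eta_i$ is a noise distribution with mean zero, and the personal scale $\phi_i:\mathbb R\to\mathbb R$ is strictly increasing and locally absolutely continuous. The users are iid and independent of $X$. Given $X$ and the users, we draw $\varepsilon_i\sim\eta_i$ independently and set
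$$Y_i:=X+\varepsilon_i,\qquad r_i:=\phi_i(Y_i).$$
A *population* is a distribution of $\omega_1$ satisfying the following assumptions.

(B1). (Unbiased scales): Almost surely, $\mathbb E[\phi_1(y)\mid\eta_1]=y$ for all $y$.

(B2). (Finiteness): $\mathbb E r_1^2<\infty$, $\ \mathbb Eh(\eta_1)>-\infty$, and $\mathbb E\log\phi_1'(Y_1)>-\infty$.

Assumption (B1) is the unbiasedness condition of [PZ16, Rab24], imposed within each noise type. It gives $\mathbb E[r_1\mid X,\varepsilon_1,\eta_1]=Y_1$. Hence $\mathbb E[A\mid X]=X$, and $\sigma^2:=\mathbb E\varepsilon_1^2\in(0,\infty)$.

Let $\lambda_i:=\rho*\eta_i$, with CDF $G_i$ and quantile function $q_i$. Then $\mu_i=(\phi_i)_*\lambda_i$ and $F_i^{-1}=\phi_i\circ q_i$. The percentile $U_i:=F_i(r_i)=G_i(Y_i)$ is uniform given the users. As in [Rab24], the statistician knows the $\mu_i$; Section 6 removes this assumption.

By (B1), the population barycenter $\mu$ has quantile function $Q:=\mathbb EF_1^{-1}=\mathbb Eq_1$. Put $T_i:=Q\circ G_i$, so that $T_i(Y_i)$ is user $i$'s rating on the scale $\mu$.

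### 2.2 The information in a ranking

Let $\Omega_n:=(\omega_1,\dots,\omega_n)$ be the panel of raters. We measure an aggregate rating $S$ by the mutual information $I(X;S\mid\Omega_n)$. For a given panel, $S$ and its percentile in the catalog determine each other almost surely. So this criterion depends only on the ranking, and it favors no particular output scale. In particular, $R$ and $R_0$ are equally informative, since $\hat Q$ is strictly increasing. We study
$$\Delta_n:=I(X;R\mid\Omega_n)-I(X;A\mid\Omega_n).$$

We will bound the two terms separately, by expressions of the form $\frac12\log n+\text{constant}+o(1)$. An advantage of $\Gamma$ therefore corresponds to a factor of $e^{2\Gamma}$ in the number of raters.

## 3 Entropy and averages of monotone scores

We use the following known facts. All random vectors take values in $\mathbb R^d$ and are square integrable, and $N$ is an independent standard Gaussian vector.

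**Lemma 3.1.**

(a) *We have $h(Z)\le\frac d2\log(2\pi e\,\mathbb E|Z|^2/d)$. If $Z_n\to Z$ in $L^2$, then $\limsup h(Z_n\mid\mathcal F)\le h(Z\mid\mathcal F)$ for every $\sigma$-field $\mathcal F$.*

(b) *For $t>0$, $h(Z+\sqrt tN)$ is a $W_2$-continuous function of the distribution of $Z$.*

(c) *Let $h(Z)$ be finite, and let $\psi$ be the gradient of a convex function, with $\psi(Z)\in L^2$. Then $h(\psi(Z))=h(Z)+\mathbb E\log\det\nabla\psi(Z)$, where $\nabla\psi$ is the almost everywhere derivative. For $d=1$ this covers all nondecreasing $\psi$, and it gives $h(\lambda)=\int_0^1\log(F_\lambda^{-1})'$.*

(d) *Let $\delta_t(Z):=h(Z+\sqrt tN)-h(Z)$. If $Z_1,\dots,Z_n$ are independent with finite entropies, then $\delta_t(n^{-1/2}\sum_iZ_i)\le\frac1n\sum_i\delta_t(Z_i)$.*

(e) *If $\mu_1,\dots,\mu_n$ have finite entropies, their barycenter satisfies $h(\hat\mu)\ge\frac1n\sum_ih(\mu_i)$.*

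Part (a) follows from nonnegativity and lower semicontinuity of relative entropy with respect to a Gaussian, together with Fatou's lemma. For (b) see [PW16], for (c) see [McC97, Section 4] and [AGS08, Lemma 5.5.3], for (d) see [Rio11], and for (e) see [AC11, Section 7].

Both $A$ and $R_0$ have the form
$$S_n=\frac1n\sum_{i=1}^n\psi_{n,i}(Y_i),$$
where the $\psi_{n,i}$ are nondecreasing, are determined by $\Omega_n$, and are permuted when the users are permuted. The summands are square integrable. For such a score, put
$$\mathcal I_n(S_n):=I(X;S_n\mid\Omega_n)-h(X)-\frac12\log\frac n{2\pi e}.$$

**Proposition 3.2 (Information in an average).**

(a) *For every $n$,*
$$\mathcal I_n(S_n)\ge\mathbb E\log\psi_{n,1}'(Y_1)-\tfrac12\log\mathbb E(\psi_{n,1}(Y_1)-X)^2.$$

(b) *Suppose that $\psi_{n,1}(Y_1)\to\psi_1(Y_1)$ in $L^2$, where $\psi_1$ is nondecreasing and determined by $\omega_1$. Suppose also that $\liminf\mathbb E\log\psi_{n,1}'(Y_1)\ge\mathbb E\log\psi_1'(Y_1)>-\infty$. Define*
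$$g(x):=\mathbb E\psi_1(x+\varepsilon_1),\qquad\tau^2(x):=\mathbb E\operatorname{Var}(\psi_1(x+\varepsilon_1)\mid\omega_1).$$
*Then*
$$\limsup_{n\to\infty}\mathcal I_n(S_n)\le\mathbb E\log\frac{g'(X)}{\tau(X)}.$$

The proof is in Appendix A. The ratio $g'(x)/\tau(x)$ is the usual Pitman efficacy for separating items of quality near $x$. Thus the last expression is the average log efficacy over the catalog.

## 4 When the rating estimator beats the average

### 4.1 Rescaling strengthens the signal

Let $\kappa(u):=\mathbb Eq_1'(u)$, and define
$$\Gamma_{\rm signal}:=\int_0^1\log\kappa-\mathbb Eh(\lambda_1)=\int_0^1\big(\log\mathbb Eq_1'-\mathbb E\log q_1'\big)\ \ge0.$$
This is finite. Indeed, $\kappa\le Q'$ by Fatou's lemma, $\int\log Q'=h(\mu)<\infty$, and $h(\lambda_1)\ge h(\rho)$.

**Lemma 4.1.** *Let $\psi_{n,i}:=\hat Q\circ G_i$, so that $S_n=R_0$. Then $\psi_{n,1}(Y_1)\to T_1(Y_1)$ in $L^2$, and*
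$$\liminf_{n\to\infty}\mathbb E\log\psi_{n,1}'(Y_1)\ge\Gamma_{\rm signal}.$$

*Proof.* The first claim holds because $\mathbb E\int_0^1(\hat Q-Q)^2\le\mathbb Er_1^2/n$.

By (B1), absolute continuity and Tonelli's theorem, $\mathbb E[\phi_1'(y)\mid\eta_1]=1$ for almost every $y$. Since $\lambda_1$ has a density, it follows that $(F_1^{-1})'=\phi_1'(q_1)q_1'$ has mean $\kappa$ almost everywhere. By (B2), its logarithm is integrable with respect to $\mathbb P\otimes du$. Apply the strong law and Fatou's lemma to the nonnegative functions
$$\log\hat Q'-\frac1n\sum_i\log(F_i^{-1})'.$$
This gives $\liminf\mathbb E\int\log\hat Q'\ge\int\log\kappa$. Finally, the chain rule gives $\mathbb E\log\psi_{n,1}'(Y_1)=\mathbb E\int\log\hat Q'-\mathbb Eh(\lambda_1)$. ∎

### 4.2 The effect of rescaling on the noise

For $a>0$, let $\rho_a$ be the distribution of $aX$, and define
$$V(a):=\min_\lambda\mathbb EW_2^2(\rho_a*\eta_1,\lambda)=\tfrac12\mathbb EW_2^2(\rho_a*\eta_1,\rho_a*\eta_2),\qquad V:=V(1).$$
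The two expressions agree because both equal the variance of a random quantile function in $L^2(0,1)$. Taking $\lambda=\rho$ shows that $V\le\sigma^2$. The displacement $D:=Y_1-T_1(Y_1)$ satisfies $\mathbb ED^2=V$.

**Lemma 4.2 (Dilation formula).** *For every $a>0$,*
$$V(a)\le V+2(a-1)\mathbb E[DX]+(a-1)^2\mathbb EX^2.\tag{1}$$
*In particular, $V'(1)=2\mathbb E[DX]$ if the derivative exists. Moreover,*
$$\mathbb E(T_1(Y_1)-X)^2=\sigma^2-V+2\mathbb E[DX].\tag{2}$$

*Proof.* Given $\eta_1$, the pair $(aX+\varepsilon_1,T_1(Y_1))$ is a coupling of $\rho_a*\eta_1$ and $\mu$. So $V(a)\le\mathbb E(D+(a-1)X)^2$, which is (1).

Next, $\mathbb E[D\,T_1(Y_1)]=\int_0^1\mathbb E[q_1-Q]\,Q=0$. Hence $\mathbb E[DY_1]=V$, and $\mathbb E[D\varepsilon_1]=V-\mathbb E[DX]$. Expanding the square of $T_1(Y_1)-X=\varepsilon_1-D$ gives (2). ∎

The average suffers additional noise from the personal scales. By (B1), $\varepsilon_1$ is orthogonal to $\phi_1(x+\varepsilon_1)-x-\varepsilon_1$. Therefore
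$$\tau_A^2(x):=\mathbb E\operatorname{Var}(\phi_1(x+\varepsilon_1)\mid\omega_1)=\sigma^2+\mathbb E\operatorname{Var}(\phi_1(x+\varepsilon_1)-\varepsilon_1\mid\omega_1),\tag{3}$$
and $\Gamma_{\rm scale}:=\mathbb E\log(\tau_A(X)/\sigma)\ge0$.

**Proposition 4.3 (Comparison of $R$ and $A$).** *For every quality distribution and every population,*
$$\liminf_{n\to\infty}\Delta_n\ge\Gamma_{\rm signal}+\Gamma_{\rm scale}+\frac12\log\frac{\sigma^2}{\mathbb E(T_1(Y_1)-X)^2}.\tag{4}$$
*If $\phi_1=\mathrm{id}$ and $\eta_1$ takes finitely many values, then also*
$$\limsup_{n\to\infty}\Delta_n\le\mathbb E\log g'(X)-\frac12\mathbb E\log\frac{\tau^2(X)}{\sigma^2},\tag{5}$$
*where $g$ and $\tau$ are defined as in Proposition 3.2 with $\psi_1=T_1$.*

*Proof.* For (4), apply Proposition 3.2(a) and Lemma 4.1 to $R_0$. Then apply Proposition 3.2(b) to $A$, for which $g=\mathrm{id}$ and $\tau=\tau_A$. The denominator in (4) is positive because $T_1(Y_1)$ has no atoms given $(X,\omega_1)$.

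For (5), part (a) gives $\mathcal I_n(A)\ge-\log\sigma$. With finitely many noise types, $Q'=\kappa$ almost everywhere, so $\mathbb E\log T_1'(Y_1)=\Gamma_{\rm signal}$. By Lemma 4.1, part (b) then applies to $R_0$. ∎

### 4.3 The dominance theorem

A distribution $\rho$ is **self-decomposable** if, for every $a\in(0,1)$, there is a probability measure $\zeta$ with $\rho=\rho_a*\zeta$. These are the limit distributions of normalized partial sums of independent, individually negligible terms [Sat99, Section 15]. They therefore arise when quality is the sum of many small independent factors. The normal, logistic, Gumbel, Laplace, gamma and lognormal distributions are examples.

**Theorem 4.4 (Chernoff–Savage-type theorem for the rating estimator).** *Let the quality distribution be self-decomposable. The following hold for every population.*

(a) *Rescaling moves ratings toward the truth:*
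$$\mathbb E\big(Q\circ F_1(r_1)-X\big)^2\le\mathbb E(r_1-X)^2-\mathbb EW_2^2(\mu_1,\mu).$$

(b) *The rating estimator is at least as informative as the average:*
$$\liminf_{n\to\infty}\Delta_n\ge\Gamma_{\rm signal}+\Gamma_{\rm scale}+\frac12\log\frac{\sigma^2}{\sigma^2-V}\ \ge0.$$

(c) *The lower bound in (b) is strictly positive unless the $\mu_i$ are almost surely translates of one another. In that case $R_0=A$.*

*Proof.* Convolving two measures with the same probability measure does not increase their $W_2$ distance. So self-decomposability gives $V(a)\ge V$ for $a<1$. Letting $a\uparrow1$ in (1), we find $\mathbb E[DX]\le0$. By (2),
$$\mathbb E(T_1(Y_1)-X)^2\le\sigma^2-V.$$
Together with (4), this proves (b).

The variable $r_1-Y_1$ is orthogonal to all square integrable functions of $(X,\varepsilon_1,\eta_1)$. Thus
$$\mathbb E(r_1-X)^2=\sigma^2+\mathbb E(r_1-Y_1)^2,\qquad\mathbb EW_2^2(\mu_1,\mu)=\mathbb E(r_1-T_1(Y_1))^2=V+\mathbb E(r_1-Y_1)^2,$$
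and (a) follows.

Suppose the bound in (b) is zero. Then $V=0$, so $\lambda_1$ is deterministic. Also $\Gamma_{\rm scale}=0$, so by (3), $\phi_1(Y_1)-Y_1$ is almost surely constant given $(X,\omega_1)$. A derivative vanishes almost everywhere on a level set, and $\eta_1$ has a density. Hence $\phi_1'(Y_1)=1$ almost surely.

A nondegenerate self-decomposable distribution is unimodal [Yam78], and it has unbounded support because it is infinitely divisible. So $\rho$ is equivalent to Lebesgue measure on a half-line or on $\mathbb R$, and the same is true of $\lambda_1$. On the interval carrying $\lambda_1$, the function $\phi_1-\mathrm{id}$ is therefore constant, and the $\mu_i$ are translates. Finally, if $F_i^{-1}=F^{-1}+b_i$ for a common $F$, then $\hat Q\circ F_i(r_i)=r_i-b_i+\frac1n\sum_jb_j$, which averages to $A$. ∎

**Remark 4.5.** Suppose $\phi_1=\mathrm{id}$. The population version of Raban's concordance statistic is then
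$$W_{\rm scale}=\frac{\operatorname{Var}(\mu)}{\mathbb E\operatorname{Var}(\mu_1)}=1-\frac V{\operatorname{Var}X+\sigma^2}.$$
By Theorem 4.4(b), the average needs at least $1/W_{\rm scale}$ times as many raters as the rating estimator.

**Remark 4.6 (No fixed scale works).** Replace $\hat\mu$ by a fixed distribution $\nu_0$ with finite variance and entropy, as in the Borda count or normal scores. Let every user have $\phi_i=\mathrm{id}$ and the same Gaussian noise $\eta$, and put $\psi_1=F_{\nu_0}^{-1}\circ G_1$. Then
$$g'(x)=\mathbb E[\varepsilon_1\psi_1(x+\varepsilon_1)]/\sigma^2\le\tau(x)/\sigma,$$
with equality only if $\psi_1$ is affine. By Proposition 3.2, this method is strictly worse than the average unless $\nu_0$ is an affine image of $\rho*\eta$. That cannot hold for both a normal and a logistic $\rho$. So the common scale in Theorem 4.4 has to be learned from the users.

## 5 When the average wins, and by how much

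Some assumption on the quality distribution is needed. The exact one is the following.

(D). (Dilation condition): For all $\zeta_1,\zeta_2\in\mathcal P_2(\mathbb R)$, the function $a\mapsto a^{-1}W_2^2(\rho_a*\zeta_1,\rho_a*\zeta_2)$ is nonincreasing on $(0,\infty)$.

Self-decomposable distributions satisfy (D), even without the factor $a^{-1}$.

**Theorem 5.1 (Characterization of dominance).** *If $\rho$ satisfies (D), then $\liminf\Delta_n\ge0$ for every population. Otherwise, there is a population with $\phi_1=\mathrm{id}$ and two noise types for which $\limsup\Delta_n<0$.*

The first half follows from Lemma 4.2. For the second half, we must make rescaling add more noise than $\Gamma_{\rm signal}$ can repay. We do so by placing a violation of (D) inside rare outliers of otherwise precise users. See Appendix B.

**Theorem 5.2 (A characterization of the Gaussian distribution).** *Suppose that $\mathbb Ee^{\alpha X^2}<\infty$ for some $\alpha>0$. Then $\liminf\Delta_n\ge0$ for every population if and only if $X$ is Gaussian.*

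The proof is in Appendix C. In particular, every bounded quality distribution admits a population that favors the average. However, the average can never be far ahead.

**Theorem 5.3 (Hodges–Lehmann-type theorem for the rating estimator).** *For every quality distribution and every population,*
$$\liminf_{n\to\infty}\Delta_n\ge\Gamma_{\rm signal}+\Gamma_{\rm scale}-\log\Big(1+\frac{\sqrt V}\sigma\Big)\ge-\log2.$$
*For every $\delta>0$, there is an example with ratings in $[0,1]$ for which $\limsup\Delta_n<-\log2+\delta$.*

The lower bound follows from (4), since $\|T_1(Y_1)-X\|_{L^2}=\|\varepsilon_1-D\|_{L^2}\le\sigma+\sqrt V\le2\sigma$. Sharpness comes from the next example, whose calculations are in Appendix D.

**Example 2.** Qualities cluster near the integers $1,\dots,M$. Most users are very accurate, but a few always err by slightly more than $1/2$, in a random direction. The barycenter is concentrated near the integers. Rescaling rounds each inaccurate rating to the nearest integer, which is the wrong one, and so nearly doubles its error.

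**Remark 5.4.** If users differ only in their scales, then $V=0$, and $\liminf\Delta_n\ge\Gamma_{\rm scale}\ge0$ for *every* quality distribution. For $\phi_i(y)=b_iy+c_i$, we get $\Gamma_{\rm scale}=\frac12\log\mathbb Eb_1^2$. This can be arbitrarily large subject to $\mathbb Eb_1=1$.

**Remark 5.5 (Scope).** These comparisons concern the catalog as a whole and are asymptotic in $n$. We do not claim an improvement at each individual quality level. Assumption (B2) excludes discrete star ratings.

## 6 Few ratings per user

Now suppose that each of the item's $n$ raters has rated only $k-1$ other items. These are drawn from the catalog independently for each user, with fresh noise. Let $K_i\in\{1,\dots,k\}$ be the rank of our item among user $i$'s ratings, counted from the bottom.

We consider a platform with many users in total. The barycenter of the empirical rating distributions is then at its population value, whose atoms are the expected order statistics $s_k(m):=\mathbb Er_{(m)}$ of one user's $k$ ratings. The incomplete-data primitive rating of [Rab24, Section 6] becomes
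$$\tilde R_0:=\frac1n\sum_{i=1}^ns_k(K_i).$$
We rank by $\tilde R_0$ itself, since the final rescaling would round it to $k$ values. Let
$$\tilde\Delta_{n,k}:=I(X;\tilde R_0\mid\Omega_n)-I(X;A\mid\Omega_n).$$

**Theorem 6.1 (Dominance with incomplete data).** *Inequality (4) holds with $\liminf_{n,k\to\infty}\tilde\Delta_{n,k}$ on the left, where $n$ and $k$ grow at arbitrary relative rates. In particular, suppose that $\rho$ is self-decomposable and the $\mu_i$ are not almost surely translates of one another. Then there are $k_0$, $n_0$ and $\gamma>0$, depending on $\rho$ and the population, such that*
$$\tilde\Delta_{n,k}\ge\gamma\qquad\text{for all }k\ge k_0,\ n\ge n_0.$$

The proof is in Appendix E. For fixed $k$, a barycenter is in general not even identifiable [PSWG26, BHP26]. This does not obstruct the theorem, because the resulting bias is an increasing transformation of quality, and such a transformation leaves the ranking unchanged.

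## 7 Ratings on several criteria

Let $X$ and the $\varepsilon_i$ take values in $\mathbb R^d$, and let $r_i=X+\varepsilon_i$. We keep the assumptions of finite variance and entropy, and self-decomposability is defined as before. Choose coordinates in which $\mathbb E[\varepsilon_1\varepsilon_1^\top]=\sigma^2I_d$. This normalizes only the population average of the noise covariances.

Let $\psi_{n,i}$ be the Brenier map from $\mu_i$ to the barycenter $\hat\mu$ of $\mu_1,\dots,\mu_n$. Put
$$R_0:=\frac1n\sum_i\psi_{n,i}(r_i),\qquad V:=\tfrac12\mathbb EW_2^2(\mu_1,\mu_2).$$

**Theorem 7.1 (Dominance in every dimension).** *If $\rho$ is self-decomposable, then*
$$\liminf_{n\to\infty}\big[I(X;R_0\mid\Omega_n)-I(X;A\mid\Omega_n)\big]\ge\frac d2\log\frac{\sigma^2}{\sigma^2-V/d}\ge0.$$

The proof, in Appendix F, uses neither a formula for the barycenter nor continuity of the transport maps.

## Appendix A. Proof of Proposition 3.2

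Let $\mathcal F:=\sigma(X,\omega_1,\omega_2,\dots)$ and $\xi_{n,i}:=\psi_{n,i}(Y_i)$. Given $\mathcal F$, the variables $\xi_{n,1},\dots,\xi_{n,n}$ are independent. Define
$$g_n(x):=\frac1n\sum_i\int\psi_{n,i}(x+z)\,\eta_i(dz),$$
so that $g_n(X)=\mathbb E[S_n\mid\mathcal F]$. This function is nondecreasing and finite $\rho$-almost everywhere. It is therefore finite in the interior of the smallest interval carrying $\rho$.

(a) We may assume that $\mathbb E\log\psi_{n,1}'(Y_1)>-\infty$. Fatou's lemma, applied to difference quotients, gives
$$g_n'(X)\ge\frac1n\sum_i\mathbb E[\psi_{n,i}'(Y_i)\mid\mathcal F].$$
By Lemma 3.1(c), Jensen's inequality and symmetry,
$$h(g_n(X)\mid\Omega_n)\ge h(X)+\mathbb E\log\psi_{n,1}'(Y_1).$$
By conditional independence,
$$\mathbb E(S_n-g_n(X))^2=\tfrac1n\mathbb E\operatorname{Var}(\xi_{n,1}\mid\mathcal F)\le\tfrac1n\mathbb E(\xi_{n,1}-X)^2.$$
Data processing and the fact that conditioning reduces entropy give
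$$I(X;S_n\mid\Omega_n)\ge I(g_n(X);S_n\mid\Omega_n)\ge h(g_n(X)\mid\Omega_n)-h(g_n(X)-S_n).$$
Bounding the last entropy by Lemma 3.1(a) proves the claim.

(b) Let $Z_n:=\sqrt n(S_n-g_n(X))$. Then
$$I(X;S_n\mid\Omega_n)\le h(S_n)-h(Z_n\mid\mathcal F)+\tfrac12\log n.$$
Since $S_n\to g(X)$ in $L^2$, Lemma 3.1(a) and (c) give $\limsup h(S_n)\le h(X)+\mathbb E\log g'(X)$. It remains to show that
$$\liminf h(Z_n\mid\mathcal F)\ge\tfrac12\mathbb E\log(2\pi e\tau^2(X)).\tag{6}$$

Let $\xi_i:=\psi_i(Y_i)$ and $Z_n^0:=n^{-1/2}\sum_i(\xi_i-\mathbb E[\xi_i\mid\mathcal F])$. Given $X$, the conditional distributions of these summands are iid functions of the users. By the strong law, their average variance tends to $\tau^2(X)$, and Lindeberg's condition holds almost surely. So the conditional distribution of $Z_n^0$ converges almost surely in $W_2$ to $N(0,\tau^2(X))$.

We also have $\mathbb E(Z_n-Z_n^0)^2\le\mathbb E(\xi_{n,1}-\xi_1)^2\to0$. Hence the same convergence holds for $Z_n$ in probability. After adding $\sqrt tN$, all entropies are at least $\frac12\log(2\pi et)$. Thus Lemma 3.1(b) and Fatou's lemma give
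$$\liminf h(Z_n+\sqrt tN\mid\mathcal F)\ge\tfrac12\mathbb E\log\big(2\pi e(\tau^2(X)+t)\big).$$

We now remove the smoothing. By Lemma 3.1(d) and symmetry,
$$h(Z_n+\sqrt tN\mid\mathcal F)-h(Z_n\mid\mathcal F)\le h(\xi_{n,1}+\sqrt tN\mid\mathcal F)-h(\xi_{n,1}\mid\mathcal F).$$
Here $h(\xi_{n,1}\mid\mathcal F)=\mathbb Eh(\eta_1)+\mathbb E\log\psi_{n,1}'(Y_1)$. By hypothesis, its lower limit is at least $h(\xi_1\mid\mathcal F)>-\infty$. By Lemma 3.1(a), the upper limit of the right side is therefore at most
$$h(\xi_1+\sqrt tN\mid\mathcal F)-h(\xi_1\mid\mathcal F).$$
This tends to zero as $t\downarrow0$, again by Lemma 3.1(a). This proves (6). ∎

## Appendix B. Proof of Theorem 5.1

If (D) holds, then $V(a)\ge aV$ for $a<1$. Letting $a\uparrow1$ in (1) gives $2\mathbb E[DX]\le V$. By (2) and (4), $\liminf\Delta_n\ge0$.

Now suppose that (D) fails. Then there are $\zeta_1,\zeta_2$ and $0<a<b$ such that
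$$w(b)/b>w(a)/a,\qquad\text{where } w(c):=W_2^2(\rho_c*\zeta_1,\rho_c*\zeta_2).$$
This inequality survives small $W_2$ perturbations, so we may take the $\zeta_i$ finitely supported. Centering them subtracts a nonnegative constant from $w$, which preserves the inequality. Finally, convolve both with the same narrow Laplace distribution. We obtain centered densities $f_1,f_2$ that still violate (D), and a constant $L\ge1$, such that:

- each $\log f_i$ is $L$-Lipschitz;
- $e^{-L^2}\le f_1/f_2\le e^{L^2}$;
- $f_1$ and $f_2$ can be coupled at distance at most $L$.

**Step 1: The population.** Let $\ell(z):=e^{-|z|/s}/(2s)$, where $s\in(0,1/L]$ will be fixed at the end. Since $\mathbb EX^2<\infty$, we can choose $t=t(K)>0$ so that, as $K\to\infty$,
$$tK^2\to0,\qquad\mathbb P(b|X|>K/4)+K^{-3}=o(t).$$
Take two equally likely user types, with noise densities
$$(1-t)\ell+tf_i(\cdot-K),\qquad i=1,2.$$
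In this proof, subscripts refer to these types.

Both densities have mean $tK$. Subtracting it translates all ratings and does not affect $V$, $D$, $g'$ or $\tau$. We therefore use the uncentered densities, while $\varepsilon$ denotes the centered noise. Note that $\sigma^2\to2s^2$. All limits are taken as $K\to\infty$ with $s$ fixed. Constants $C$ do not depend on $s$, while constants $C_s$ may.

When the quality is $cX$, with $c\in[a,b]$, type $i$ has rating density
$$p_i=m+v_i,\qquad m:=(1-t)\rho_c*\ell,\qquad v_i:=t(\rho_c*f_i)(\cdot-K).$$
By the choice of $t$, uniformly in $c$,
$$\int\min(m,v_i)\le\int_{K/2}^\infty m+\int_{-\infty}^{K/2}v_i=o(t).\tag{7}$$

**Step 2: Rescaling adds error.** We have $V(c)=\frac14W_2^2(p_1,p_2)$. Leaving $m$ in place shows that $V(a)\le tw(a)/4$.

For $c=b$ and each fixed $y$, we have $t^{-1}\int_{K+y}^\infty p_i\to\int_y^\infty\rho_b*f_i$. So for $0<u<1$, the quantity $q_i(1-tu)-K$ converges to the $(1-u)$-quantile of $\rho_b*f_i$. Fatou's lemma gives $\liminf V(b)/t\ge w(b)/4$.

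The function $V(c)/c$ is Lipschitz on $[a,b]$. Hence, for large $K$, it has a point of differentiability $c\in(a,b)$ with
$$cV'(c)-V(c)\ge\gamma t,\qquad\gamma:=\frac{a^2}{8(b-a)}\Big(\frac{w(b)}b-\frac{w(a)}a\Big)>0.$$
From now on we write $X$ for $cX$. Dividing all qualities and ratings by $c$ at the end restores $\rho$ without changing $\Delta_n$. Lemma 4.2 gives
$$\mathbb E(\varepsilon-D)^2\ge\sigma^2+\gamma t.\tag{8}$$

**Step 3: Rescaling adds little signal.** Let $P:=q_2\circ G_1$. Then
$$T_1=\tfrac12(\mathrm{id}+P),\qquad T_2=\tfrac12(\mathrm{id}+P^{-1}),\qquad P'=\frac{p_1}{p_2\circ P}.$$
The monotone coupling minimizes the maximal displacement, so $|P(y)-y|\le L$.

Put $\beta:=v_1/p_1\le1$. Coupling $v_1$ and $v_2$ at distance at most $L$ gives
$$|G_2(P(y))-G_2(y)|=|G_1(y)-G_2(y)|\le\int_{y-L}^{y+L}v_1\le Cv_1(y).$$
The function $\log p_2$ is $(1/s)$-Lipschitz, and $|\log(p_1/p_2)|\le C\beta$. In particular, $p_2\ge p_1(y)/C_s$ on $[y-L,y+L]$. It follows that
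$$|P(y)-y|\le C_s\beta(y),\qquad|\log P'(y)|\le C_s\beta(y).\tag{9}$$

Let $E:=\{y:v_1(y)\ge e^{L/s}m(y)\}$. If $y\in E$, then $m\le v_1(y)$ on $[y-L,y+L]$. So $p_1(y)$ and $p_2(P(y))$ are both comparable to $v_1(y)$, with constants depending only on $L$. Thus $|\log P'|\le C$ on $E$. Also $\int_Ep_1\le2t$, and (7) gives
$$\int_{E^c}\beta p_1=\int_{E^c}v_1\le e^{L/s}\int\min(m,v_1)=o(t).$$
By (9), the $T_i$ are Lipschitz, so we may differentiate $g$ under the integral. Splitting the integral over $E$ and $E^c$, we obtain
$$\mathbb E\log g'(X)\le\mathbb Eg'(X)-1=\frac14\int\Big(P'+\frac1{P'}-2\Big)p_1\le Ct+o(t).\tag{10}$$

**Step 4: The added error is noise.** Let $d_i:=\mathrm{id}-T_i$, so that $|d_i|\le L$, and put
$$e_i(x)^2:=(1-t)\int d_i(x+z)^2\ell(z)\,dz.$$
By (7) and (9), together with the same estimates with the types exchanged,
$$\mathbb Ee_i(X)^2=\int d_i^2m\le C_s\int\frac{v_im}{m+v_i}=o(t).$$
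Write $\mathbb E_{x,i}$ for expectation given quality $x$ and type $i$. Splitting the noise into its two components gives
$$|\mathbb E_{x,i}D|+\mathbb E_{x,i}D^2+|\mathbb E_{x,i}[\varepsilon D]|\le C_s(e_i(x)+tK).$$
At $x=X$, the right side has mean square $o(t)$, because $t^2K^2=o(t)$.

Now $\tau^2(x)=\frac12\sum_i\operatorname{Var}_{x,i}(\varepsilon-D)$. Combining the last estimate with (8), we find
$$\mathbb E\tau^2(X)\ge\sigma^2+\gamma t-o(t),\qquad\mathbb E(\tau^2(X)-\sigma^2)^2=o(t).$$
Since $T_i'\ge\frac12$, we have $\tau^2\ge\sigma^2/4$. Using $\log(1+z)\ge z-2z^2$ for $z\ge-\frac34$, we get
$$\mathbb E\log\frac{\tau^2(X)}{\sigma^2}\ge\frac{\gamma t}{2s^2}-o(t).$$
By (5) and (10),
$$\limsup_{n\to\infty}\Delta_n\le\Big(C-\frac\gamma{4s^2}\Big)t+o(t).$$
Neither $C$ nor $\gamma$ depends on $s$. Fix $s$ so that the bracket is negative, and then take $K$ large. ∎

## Appendix C. Proof of Theorem 5.2

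Gaussian distributions are self-decomposable, which gives one direction. For the other, Theorem 5.1 allows us to assume (D).

The function $\Phi(z):=\mathbb Ee^{zX}$ is entire, and $|\Phi(z)|\le Ce^{C|z|^2}$. We will show that it has no zeros. By Hadamard's factorization theorem, it is then the exponential of a quadratic polynomial, so $X$ is Gaussian.

Fix $\theta\in\mathbb R$, $L>0$ and a real function $j\in C_c^\infty(\mathbb R)$. Let $f(y):=e^{-2\theta y-y^2/L}$. For small $\delta$, the function $f-\delta j'$ is positive and has the same integral as $f$. We apply (D) to these two functions, normalized to be densities.

Put $p:=\rho_a*f$ and $k:=\rho_a*j$, so that $|k|+|k'|\le Cp$. For $0<u<\int f$, the solution $y_\delta(u)$ of
$$\int_{-\infty}^yp-\delta k(y)=u$$
has derivative $k/(p-\delta k')$ with respect to $\delta$, evaluated at $y_\delta(u)$. This is uniformly bounded for small $\delta$. By dominated convergence, the squared distance in (D), divided by $\delta^2$, tends to $(\int f)^{-1}\int k^2/p$. Hence $a^{-1}\int k^2/p$ is nonincreasing in $a$.

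As $L\uparrow\infty$, we have $p(y)\uparrow\Phi(2a\theta)e^{-2\theta y}$. By dominated convergence and Plancherel's theorem, the function
$$a\mapsto\frac1{a\Phi(2a\theta)}\int|\Phi(a(\theta+\mathrm i\xi))|^2|J(\xi)|^2\,d\xi,\qquad J(\xi):=\int j(y)e^{(\theta+\mathrm i\xi)y}\,dy,$$
is nonincreasing.

Take $j(y)=B^{-1/2}\chi(y/B)\cos(\xi_0y)e^{-\theta y}$, with $\chi$ a fixed bump function, and let $B\to\infty$. The measures $|J|^2d\xi$ converge weakly to a positive multiple of $\delta_{\xi_0}+\delta_{-\xi_0}$. The factor $|\Phi(a(\theta+\mathrm i\xi))|^2$ is bounded, continuous and even in $\xi$. So for every $z\in\mathbb C$, the function
$$a\mapsto\frac{|\Phi(az)|^2}{a\,\Phi(2a\operatorname{Re}z)}$$
is nonincreasing. If $\Phi(z)=0$, then $\Phi$ vanishes on the ray $\{az:a\ge1\}$. This is impossible for an entire function with $\Phi(0)=1$. ∎

## Appendix D. Calculations for Example 2

Fix $M\ge3$ and $b\in(\frac12,1)$. Let $p\downarrow0$ and $s:=p^{2/3}$. Let $J$ be uniform on $\{1,\dots,M\}$, and let $W,W'$ be uniform on $[-1,1]$, all independent. Put $X:=J+sW$ and $\phi_1:=\mathrm{id}$. There are two user types, to which subscripts now refer.

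- Type 0 has probability $1-p$ and noise $sW'$.
- Type 1 has probability $p$ and noise $\pm b+sW'$, with a fair sign.

Then $\sigma^2=pb^2(1+o(1))$ and $T_i=(1-p)\,q_0\circ G_i+p\,q_1\circ G_i$.

In the interior of the support of $\rho$, the function $g$ equals $(1-p)^2\,\mathrm{id}$ plus three terms of total weight at most $2p$. Each of these is a monotone function of total variation at most $M+2$, convolved with a density bounded by $1/(2s)$. Therefore
$$g'(X)\le1+(M+2)p/s=1+o(1).$$

For small $s$, the rating distribution of type 1 consists of $2M$ disjoint bumps of equal mass, with centers
$$1-b<2-b<1+b<3-b<2+b<\dots<M-b<M-1+b<M+b.$$
The map $T_1$ sends bumps $2l-1$ and $2l$ of this list to within $o(1)$ of $l$. So it sends the bump at $j+b$ near $\min(j+1,M)$, and the bump at $j-b$ near $\max(j-1,1)$.

Consequently, $\tau^2(X)\ge p(1-o(1))$ when $1<J<M$, and $\tau^2(X)\ge p(\frac14-o(1))$ otherwise. By (5),
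$$\limsup_{n\to\infty}\Delta_n\le\log b+\frac{2\log2}M+o(1).$$
Choose $b$ close to $\frac12$, then $M$ large, then $p$ small. A common affine change of qualities and ratings places the example in $[0,1]$. This completes the proof of Theorem 5.3. ∎

## Appendix E. Proof of Theorem 6.1

A user's $k$ percentiles are iid uniform and independent of the user. Hence
$$s_k(m)=\mathbb EQ(U_{(m)}),\qquad s_k(K_1)=\mathbb E[Q(U_1)\mid K_1].$$
Since $K_1/k\to U_1$ in probability, every continuous $f$ on $[0,1]$ satisfies
$$\|Q(U_1)-s_k(K_1)\|_{L^2}\le\|Q(U_1)-f(K_1/k)\|_{L^2}\longrightarrow\|Q-f\|_{L^2(0,1)}.$$
Thus $s_k(K_1)\to Q(U_1)=T_1(Y_1)$ in $L^2$.

Let $b_{m,k}(u):=\binom kmu^m(1-u)^{k-m}$, and define
$$B_k(u):=\mathbb E[s_k(K_1)\mid U_1=u]=\sum_{m=1}^ks_k(m)\,b_{m-1,k-1}(u).$$
Given $X$ and the users, the summands of $\tilde R_0$ are independent, with the same means as $B_k\circ G_i(Y_i)$. The proof of Proposition 3.2(a) therefore gives, for every $n$,
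$$\mathcal I_n(\tilde R_0)\ge\int_0^1\log B_k'-\mathbb Eh(\lambda_1)-\tfrac12\log\mathbb E(s_k(K_1)-X)^2.\tag{11}$$

Since $\mathbb P(U_{(m)}<v<U_{(m+1)})=b_{m,k}(v)$, we have $s_k(m+1)-s_k(m)\ge\int Q'b_{m,k}$. So
$$B_k'(u)\ge\frac{k-1}{k+1}\sum_{m=1}^{k-1}b_{m-1,k-2}(u)\int_0^1(k+1)b_{m,k}(v)\,Q'(v)\,dv.$$
The sum and the integral together form an average of $Q'$. Applying Jensen's inequality and integrating over $u$, we get
$$\int_0^1\log B_k'\ge\log\frac{k-1}{k+1}+\frac{k+1}{k-1}\int_0^1\big(1-v^k-(1-v)^k\big)\log Q'(v)\,dv.$$
Since $\log Q'$ is integrable, the right side tends to $\int\log Q'\ge\int\log\kappa$.

The right side of (11) does not depend on $n$. We have shown that its lower limit as $k\to\infty$ is at least $\Gamma_{\rm signal}-\frac12\log\mathbb E(T_1(Y_1)-X)^2$. The bound $\limsup\mathcal I_n(A)\le-\mathbb E\log\tau_A(X)$ does not involve $k$. Subtracting proves the first assertion. The second follows from the proof of Theorem 4.4. ∎

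## Appendix F. Proof of Theorem 7.1

First fix the panel. Let $\mathbb E'$ denote expectation over the item and over an independent uniform index $i\in\{1,\dots,n\}$. Put
$$Z:=\psi_{n,i}(r_i),\qquad D:=r_i-Z,\qquad V_n(a):=\min_\lambda\frac1n\sum_iW_2^2(\rho_a*\eta_i,\lambda),$$
so that $V_n:=V_n(1)=\mathbb E'|D|^2$.

We begin with the noise. Dilates of $\hat\mu$ are competitors in the barycenter problem, so $\mathbb E'|r_i-cZ|^2$ is minimized at $c=1$. Hence $\mathbb E'\langle D,Z\rangle=0$. For $a<1$, self-decomposability gives
$$V_n\le V_n(a)\le\mathbb E'|D+(a-1)X|^2,$$
and so $\mathbb E'\langle D,X\rangle\le0$. As in Lemma 4.2, it follows that $\mathbb E'|Z-X|^2\le\mathbb E'|\varepsilon_i|^2-V_n$. Gluing the optimal couplings along $\hat\mu$ shows that $V_n\ge\frac1{2n^2}\sum_{i,j}W_2^2(\mu_i,\mu_j)$. Averaging over panels, we obtain
$$\mathbb E|Z-X|^2\le d\sigma^2-(1-1/n)V.\tag{12}$$

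We turn to the signal. Write $\psi_{n,i}=\nabla u_i$, with $u_i$ convex and $\mu_i$-integrable. The function
$$u(x):=\frac1n\sum_i\int u_i(x+z)\,\eta_i(dz)$$
is convex and finite $\rho$-almost everywhere. Since $\rho$ has a density, $X$ lies almost surely in the interior of its domain. Integrating the subgradient inequalities for the $u_i$ shows that $\nabla u(X)=\mathbb E'[Z\mid X]$ almost surely.

Fatou's lemma, applied to the nonnegative second differences, gives the following inequality between Alexandrov Hessians:
$$\nabla^2u(X)\succeq\mathbb E'[\nabla^2u_i(r_i)\mid X].$$
The function $\log\det$ is monotone and concave. So by Lemma 3.1(c) and (e),
$$h(\nabla u(X))-h(X)\ge\mathbb E'\log\det\nabla^2u_i(r_i)=h(\hat\mu)-\frac1n\sum_ih(\mu_i)\ge0.$$

The argument of Appendix A(a), with $g_n=\nabla u$ and (12), now gives for every $n$
$$I(X;R_0\mid\Omega_n)\ge h(X)+\frac d2\log\frac n{2\pi e\,(\sigma^2-(1-1/n)V/d)}.$$
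The argument of Appendix A(b) applies to $\psi_{n,i}=\mathrm{id}$ in $\mathbb R^d$, with conditional limit $N(0,\sigma^2I_d)$. It gives
$$I(X;A\mid\Omega_n)\le h(X)+\frac d2\log\frac n{2\pi e\sigma^2}+o(1).$$
Subtracting completes the proof. ∎
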